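# A Short Convergence Proof for the Source Representation Method in State-Constrained Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic elliptic boundary control problem with a pointwise state constraint is regularized by a source representation of the control and a Lavrentiev type relaxation of the constraint. Tröltzsch and Yousept [*Z. Anal. Anwend.* 28 (2009), 189–203] proved that the regularized controls converge strongly, on bounded Lipschitz domains of any dimension $N\ge2$, if the regularization parameters satisfy $\varepsilon=c_0\lambda^{1+c_1}$ with $c_0>0$ and $0\le c_1<1$. This theorem is derived here from one energy identity and one elementary lemma on minimizing sequences. No spectral theory is needed, and the only properties of the control-to-state operator that enter are linearity and boundedness. Under the same hypotheses, a similar energy estimate bounds the Lagrange multipliers in $L^1(\Omega)$.

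**Keywords.** Boundary control, pointwise state constraints, source representation, Lavrentiev type regularization, energy identity

**Mathematics Subject Classification (2020).** 49J20, 49N10, 65K10

## 1. Introduction

Lagrange multipliers for pointwise state constraints are, as a rule, only measures, see Casas [1]. Such constraints are therefore often regularized before a numerical method is applied. Ito and Kunisch [4] penalize their violation, whereas Meyer, Rösch and Tröltzsch [8] add a small multiple of the control to the constrained state. The latter technique, called Lavrentiev type regularization, requires control and state to be defined on the same set. Tröltzsch and Yousept [11] adapted it to boundary control by means of a source representation. For parabolic versions we refer to Neitzel and Tröltzsch [10] and Neitzel [9], and for the related virtual control approach to Krumbiegel and Rösch [5].

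We are concerned with the model problem of [12],

$$\text{minimize }\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\kappa2\int_\Gamma u^2\,ds, \tag{P}$$

where the state $y$ solves

$$-\Delta y=0\ \text{ in }\Omega,\qquad \partial_\nu y+y=u\ \text{ on }\Gamma \tag{1}$$

and must satisfy $y\le\psi$ a.e. in $\Omega$. With $S:u\mapsto y$, the method seeks the control in the form $u=S^*v$, replaces the constraint by $\lambda v+y\le\psi$, and adds $\frac\varepsilon2\|v\|^2_{L^2(\Omega)}$ to the cost. The main result of Tröltzsch and Yousept [12, Theorem 4.2] states that the resulting controls converge in $L^2(\Gamma)$ to the solution $\bar u$ of (P) as $\lambda\to0$, provided that $\varepsilon=c_0\lambda^{1+c_1}$ with $c_0>0$ and $0\le c_1<1$. It holds for every $N\ge2$ and needs no Slater assumption.

The proof in [12], which is the only earlier one known to us in this generality, has two parts. The first studies the feasible comparison controls $\hat v=(\lambda I+SS^*)^{-1}S\bar u$, a construction adapted from Meyer, Prüfert and Tröltzsch [7]. The convergence $S^*\hat v\to\bar u$ is obtained from a commutation formula for resolvents, the spectral theorem for compact operators, and a passage to the limit in an eigenvector series. The second part transfers this convergence to the regularized solutions by weak compactness.

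Our observation is that the weak compactness argument also does the work of the first part. Testing the equation for $\hat v$ with $\hat v$ shows that $S^*\hat v$ has no larger norm than $\bar u$ and almost the same state. Thus the comparison controls themselves form a minimizing sequence for (P), up to a vanishing violation of the constraint. The resolvent formula, the spectral theorem and the series can then all be dropped.

The ingredients are known. The comparison controls and the final comparison of costs are taken from [12]. Lemma 4.1 isolates the closing argument of that paper and is a well-posedness statement in the spirit of Levitin and Polyak [6]. Testing a regularized equation and then passing from weak to strong convergence is a familiar device for ill-posed problems, cf. [2, 3]. None of the results of these works is assumed below.

Sections 2 and 3 fix the setting. Section 4 contains the entire convergence proof. Section 5 is a supplement on adjoint states and multipliers.

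## 2. Problem formulation

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with Lipschitz boundary $\Gamma$, and $y_d\in L^2(\Omega)$, $\psi\in\mathcal C(\overline\Omega)$ and $\kappa>0$ are given. Norms and inner products in $L^2(\Omega)$ and $L^2(\Gamma)$ carry the subscripts $\Omega$ and $\Gamma$. The bounded linear operator $S:L^2(\Gamma)\to L^2(\Omega)$ maps $u$ to the weak solution of (1). With the closed convex set

$$K:=\{y\in L^2(\Omega)\mid y\le\psi\text{ a.e. in }\Omega\},$$

the control problem reads

$$\text{minimize }\ f(u):=\frac12\|Su-y_d\|_\Omega^2+\frac\kappa2\|u\|_\Gamma^2\quad\text{subject to }\ Su\in K. \tag{P}$$

Besides the Lax–Milgram lemma, we use two basic facts on Hilbert spaces: bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. In particular, a continuous convex functional is weakly lower semicontinuous. If it is also strictly convex and coercive, it has exactly one minimizer on each nonempty closed convex set.

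A constant control produces the same constant as its state, so $u\equiv\min_{\overline\Omega}\psi$ is feasible. Hence (P) has a unique solution $\bar u$.

## 3. Source representation and regularized problem

Let $S^*:L^2(\Omega)\to L^2(\Gamma)$ be the adjoint of $S$. For $\lambda>0$ and $\varepsilon=\varepsilon(\lambda)>0$, the regularized problem for $v\in L^2(\Omega)$ is

$$\text{minimize }\ f(S^*v)+\frac\varepsilon2\|v\|_\Omega^2\quad\text{subject to }\ \lambda v+SS^*v\in K. \tag{P$_\lambda$}$$

Since $(\lambda v+SS^*v,v)_\Omega\ge\lambda\|v\|_\Omega^2$, the operator $\lambda I+SS^*$ is invertible by the Lax–Milgram lemma. The feasible set is therefore nonempty, as well as closed and convex, and $(\mathrm P_\lambda)$ has a unique solution.

## 4. Convergence analysis

Let $\lambda_n>0$ with $\lambda_n\to0$, put $\varepsilon_n:=\varepsilon(\lambda_n)$, and let $v_n$ be the solution of $(\mathrm P_{\lambda_n})$. The following lemma will be applied twice.

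**Lemma 4.1.** *Let $z_n$ be feasible for $(\mathrm P_{\lambda_n})$ for each $n$, and suppose that*

$$\|\lambda_nz_n\|_\Omega\to0\qquad\text{and}\qquad\limsup_{n\to\infty}f(S^*z_n)\le f(\bar u).$$

*Then $S^*z_n\to\bar u$ strongly in $L^2(\Gamma)$.*

*Proof.* The sequence $u_n:=S^*z_n$ is bounded, because $\frac\kappa2\|u_n\|_\Gamma^2\le f(u_n)$. Let a subsequence converge weakly to $\tilde u$. Along it, $K\ni\lambda_nz_n+Su_n\rightharpoonup S\tilde u$, so $S\tilde u\in K$. Weak lower semicontinuity gives $f(\tilde u)\le f(\bar u)$, and thus $\tilde u=\bar u$ by uniqueness. Hence the whole sequence converges weakly to $\bar u$. Expanding the quadratic functional $f$ at $\bar u$, we find

$$\frac\kappa2\|u_n-\bar u\|_\Gamma^2\le f(u_n)-f(\bar u)-(\nabla f(\bar u),u_n-\bar u)_\Gamma,$$

and the upper limit of the right-hand side is at most zero. □

The two parameters are coupled as follows.

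**Assumption 4.1.** The quotients $\varepsilon_n/\lambda_n$ are bounded, and $\lambda_n^2/\varepsilon_n\to0$.

This covers every choice $\varepsilon=c_0\lambda^{1+c_1}$ with $c_0>0$ and $0\le c_1<1$, for which the two quotients equal $c_0\lambda_n^{c_1}$ and $\lambda_n^{1-c_1}/c_0$. The next theorem therefore contains [12, Theorem 4.2].

**Theorem 4.1.** *Under Assumption* 4.1, *$S^*v_n\to\bar u$ strongly in $L^2(\Gamma)$.*

*Proof.* Define $\hat v_n\in L^2(\Omega)$ by

$$\lambda_n\hat v_n+SS^*\hat v_n=S\bar u. \tag{2}$$

As $S\bar u\in K$, this control is feasible for $(\mathrm P_{\lambda_n})$. Testing (2) with $\hat v_n$ gives the energy identity

$$\lambda_n\|\hat v_n\|_\Omega^2+\|S^*\hat v_n\|_\Gamma^2=(\bar u,S^*\hat v_n)_\Gamma. \tag{3}$$

By the Cauchy–Schwarz inequality, (3) implies first $\|S^*\hat v_n\|_\Gamma\le\|\bar u\|_\Gamma$ and then $\lambda_n\|\hat v_n\|_\Omega^2\le\|\bar u\|_\Gamma^2$. Hence $\|\lambda_n\hat v_n\|_\Omega\to0$ and, by (2),

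$$f(S^*\hat v_n)\le\frac12\|S\bar u-\lambda_n\hat v_n-y_d\|_\Omega^2+\frac\kappa2\|\bar u\|_\Gamma^2\longrightarrow f(\bar u).$$

Lemma 4.1 yields $S^*\hat v_n\to\bar u$. Inserting this in (3), we obtain $\lambda_n\|\hat v_n\|_\Omega^2\to0$. Since $\varepsilon_n/\lambda_n$ is bounded and $v_n$ is optimal, it follows that

$$f(S^*v_n)+\frac{\varepsilon_n}2\|v_n\|_\Omega^2\le f(S^*\hat v_n)+\frac{\varepsilon_n}2\|\hat v_n\|_\Omega^2\longrightarrow f(\bar u). \tag{4}$$

Both terms on the left are nonnegative. Thus $\limsup_{n\to\infty} f(S^*v_n)\le f(\bar u)$, and $\varepsilon_n\|v_n\|_\Omega^2$ is bounded, so that

$$\|\lambda_nv_n\|_\Omega^2=\frac{\lambda_n^2}{\varepsilon_n}\,\varepsilon_n\|v_n\|_\Omega^2\longrightarrow0.$$

Lemma 4.1, now with $z_n=v_n$, completes the proof. □

**Remark 4.1.** The proof applies word for word to any bounded linear operator $S$ between real Hilbert spaces and any closed convex set $K$ that meets the range of $S$. Neither compactness nor injectivity of $S$ is used. By contrast, deducing $S^*\hat v_n\to\bar u$ from a spectral expansion, or from the convergence theory of Tikhonov regularization [2], requires knowing beforehand that $\bar u$ lies in the closure of the range of $S^*$. Here that fact is a consequence of the proof.

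## 5. Adjoint states and Lagrange multipliers

The same test also simplifies the treatment of the dual variables. Put

$$B_n:=\lambda_nI+SS^*,\qquad g_n:=\nabla f(S^*v_n)=S^*(SS^*v_n-y_d)+\kappa S^*v_n,$$

and define $\mu_n\in L^2(\Omega)$ by

$$\lambda_n\mu_n+SS^*\mu_n=-Sg_n-\varepsilon_nv_n. \tag{5}$$

The right-hand side is the negative gradient of the objective of $(\mathrm P_{\lambda_n})$ at $v_n$. Since $B_n$ is self-adjoint and invertible, the variational inequality for $v_n$ becomes

$$(\mu_n,y-B_nv_n)_\Omega\le0\qquad\forall\,y\in K.$$

Choosing $y=B_nv_n-\varphi$ with $0\le\varphi\in L^2(\Omega)$ shows $\mu_n\ge0$. Choosing $y=\psi$ then gives $(\mu_n,\psi-B_nv_n)_\Omega=0$. So $\mu_n$ is the Lagrange multiplier of $(\mathrm P_{\lambda_n})$. As in [12, (15)], the associated adjoint state is $q_n:=S(g_n+S^*\mu_n)$.

**Theorem 5.1.** *Under Assumption* 4.1, *there is a constant $c$, independent of $n$, such that*

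$$\|q_n\|_\Omega\le c\sqrt{\lambda_n}\qquad\text{and}\qquad\|\mu_n\|_{L^1(\Omega)}\le c.$$

*Proof.* Testing (5) with $\mu_n$ gives

$$\lambda_n\|\mu_n\|_\Omega^2+\|S^*\mu_n\|_\Gamma^2=-(g_n,S^*\mu_n)_\Gamma-\varepsilon_n(v_n,\mu_n)_\Omega,$$

and Young's inequality leads to

$$\lambda_n\|\mu_n\|_\Omega^2+\|S^*\mu_n\|_\Gamma^2\le\|g_n\|_\Gamma^2+\frac{\varepsilon_n}{\lambda_n}\,\varepsilon_n\|v_n\|_\Omega^2. \tag{6}$$

By (4), the sequences $S^*v_n$ and $\varepsilon_n\|v_n\|_\Omega^2$ are bounded. Hence so are $g_n$ and, by Assumption 4.1, the right-hand side of (6). From (5) we have $q_n=-\varepsilon_nv_n-\lambda_n\mu_n$, and therefore

$$\|q_n\|_\Omega=O\big(\sqrt{\varepsilon_n}+\sqrt{\lambda_n}\,\big)=O\big(\sqrt{\lambda_n}\,\big).$$

Finally, $\mu_n\ge0$ and $S\mathbf 1=\mathbf 1$ imply

$$\|\mu_n\|_{L^1(\Omega)}=(\mu_n,S\mathbf 1)_\Omega=(S^*\mu_n,\mathbf 1)_\Gamma\le|\Gamma|^{1/2}\,\|S^*\mu_n\|_\Gamma,$$

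which is bounded by (6). □

**Remark 5.1.** The first estimate adds a rate to the convergence $q_n\to0$ of [12, Theorem 5.1]. The second was proved in [12, Theorem 5.2] for boundaries of class $\mathcal C^{1,1}$, using a trace theorem and a maximum principle. The argument above needs only a Lipschitz boundary.
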